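# Nearly Tight Conductance Bounds for Bidirectional Diffusion over Attributed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local clustering on an attributed graph asks for a well-separated set of nodes related to a seed. For this task, Zheng, Yang and Xu rank nodes by the *bidirectional diffusion distribution* (BDD), which their algorithm LACA estimates. We determine the worst-case conductance of the resulting clusters up to logarithmic factors.

Let $C$ have small conductance $\phi$ and *effective size* $K$, which equals $|C|$ when attributes are absent or single out $C$ exactly. Let $\Delta$ be the maximum degree. For any nonnegative positive semidefinite attribute kernel, a suitable restart factor, and most seeds in $C$ by volume, some prefix of the ranking has volume $O(\Delta K)$ and conductance $\tilde O(\sqrt\phi\,K^{1/4})$.

The fourth root is necessary. We construct graphs with three attributes, for cluster sizes above a constant times $1/\phi$, in which every prefix of at most half the total volume has conductance $\Omega(\min\{1,\sqrt\phi\,|C|^{1/4}\})$. This holds for all seeds in $C$ and all restart factors between $1/2$ and any prescribed bound below $1$. Repeating each diffusion $r$ times lowers the exponent to $1/(4r)$, which is optimal for that ranking for every fixed $r$. These bounds also hold for LACA and its repeated version, given an exact similarity factorization and a small enough threshold independent of the graph size.

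## I. Introduction

Personalized PageRank (PPR) supports local clustering through a Cheeger-type guarantee. If a set $C$ has conductance $\phi$, then from a typical seed in $C$, some prefix of the degree-normalized PPR ranking has conductance $O(\sqrt{\phi\log\mathsf{vol}(C)})$ [2].

To use node attributes as well, Zheng, Yang and Xu [1] replace PPR by the BDD. It scores a target by the expected attribute similarity between the endpoints of two random walks, one from the seed and one from the target. In their experiments the BDD gives better clusters than PPR, even without attributes. Their theory, however, addresses the cost and accuracy of estimating the scores. It leaves open how good the clusters are, and hence how much a better estimator could achieve.

We show that the worst-case conductance for the BDD is $\sqrt\phi\,K^{1/4}$, capped at $1$ and up to logarithmic factors. The upper bound covers every nonnegative positive semidefinite kernel. The lower bound has $K=|C|$ above a constant times $1/\phi$, and holds for all restart factors from $1/2$ to any prescribed bound below $1$. To our knowledge, neither a conductance guarantee nor such a lower bound was known for the BDD.

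The hard graphs are easy for simpler methods. Attribute similarity alone recovers $C$ exactly, and so does PPR alone for restart factors of at least $0.8$ in this range. Yet the $|C|$ nodes of largest BDD include *no member of $C$ other than possibly the seed*. Once $|C|$ exceeds a constant times $\phi^{-2}$, every prefix of at most half the volume has constant conductance. Computing the BDD exactly does not help.

We also identify the cause of the loss and a remedy. Without attributes, the loss is at most the fourth root of a degree ratio, up to logarithms. With or without attributes, running each diffusion in LACA $r$ times reduces it to $K^{1/(4r)}$. For $\phi$ below a constant over $\log K$, logarithmically many passes therefore restore conductance $\tilde O(\sqrt\phi)$.

## II. Problem Formulation

### A. Notations and Terminology

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, connected, undirected and unweighted. It has $n$ nodes, $m$ edges, degrees $d_u$, maximum degree $\Delta$ and transition matrix $P$. For a vector $h$ and a set $T$, write
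$$h(T)=\sum_{u\in T}h_u,\qquad h[T]=\sum_{u\in T}d_uh_u,\qquad \mathsf{vol}(T)=\sum_{u\in T}d_u .$$
The *conductance* of $T$ is $|\partial T|/\mathsf{vol}(T)$, where $\partial T$ is the set of edges leaving $T$. This agrees with the two-sided definition when $\mathsf{vol}(T)\le m$. The *degree ratio* of $C$ is $\Gamma(C)=\Delta|C|/\mathsf{vol}(C)$.

As in [1], the *restart factor* $\alpha$ is the probability that a walk continues. Put $\lambda=1-\alpha$ and $\Pi=\lambda(I-\alpha P)^{-1}$. Then
$$\Pi^r=\sum_{\ell\ge0}w^{(r)}_\ell P^\ell,\qquad w^{(r)}_\ell=\binom{\ell+r-1}{r-1}\lambda^r\alpha^\ell. \tag{1}$$
The weights form a distribution with mean $r\alpha/\lambda$. The matrix $\Pi$ is stochastic, and $d_u\Pi(u,v)=d_v\Pi(v,u)$.

### B. Attribute Similarity and Effective Size

Let $(f_{uv})$ be a positive semidefinite kernel matrix with nonnegative entries and positive diagonal. The normalized attribute similarity of [1] is
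$$S_{uv}=\frac{f_{uv}}{\sqrt{\sum_wf_{uw}}\sqrt{\sum_wf_{vw}}}.$$
This covers exponential cosine similarity, cosine similarity of nonnegative attributes, and the attribute-free case $S=I$. Since $S$ is positive semidefinite and similar to a stochastic matrix, $0\preceq S\preceq I$. Hence
$$\|Sx\|_2^2\le x^\top Sx\le\|x\|_2^2. \tag{2}$$

**Definition II.1.** The *effective size* $K$ of $C$ is given by $1/K=\min x^\top Sx$, where $x$ ranges over probability vectors supported on $C$.

By (2), $K\ge|C|$. Equality holds if $S=I$. Under cosine similarity, it also holds if the nodes of $C$ share an attribute vector orthogonal to all others. More generally, $K\le|C|/\gamma$ if $S_{uv}\ge\gamma/|C|$ throughout $C$. At the other extreme, exponential cosine similarity with constant sensitivity has $K=\Theta(n)$, and our guarantee is then uninformative.

### C. Bidirectional Diffusion and Its Estimation

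For a seed $s$, the *BDD of order $r$* is
$$\rho=\Pi^rSp,\qquad p_u=\Pi^r(s,u).$$
Order $1$ is the BDD of [1]. If $S=ZZ^\top$, then $\rho_t$ is the inner product of rows $s$ and $t$ of the embedding $\Pi^rZ$.

Given an exact factorization $S=ZZ^\top$ with $k$ columns and a threshold $\epsilon$, we define $\mathrm{LACA}_r$ using the routine AdaptiveDiffuse of [1].

1. Starting from the unit vector at $s$, apply the routine $r$ times with threshold $\epsilon$. Call the result $p'$.
2. Let $g$ equal $Sp'$ on the support of $p'$ and zero elsewhere.
3. Starting from $(d_ug_u)_u$, apply the routine $r$ times with threshold $\eta=\epsilon\,g[\mathcal V]$. Divide by degrees and output the result $h$.

Thus $\mathrm{LACA}_1$ is LACA. By convention, $\epsilon=0$ means exact computation, so that $h=\rho$.

### D. Problem Statement

A *sweep set* of $h$ is a nonempty prefix of the nodes sorted by nonincreasing $h$, with ties broken arbitrarily. The clusters returned in [1] are sweep sets. Given a seed in a set of conductance $\phi$, we ask how small the conductance of the best sweep set must be.

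## III. Overview of Results

Table I summarizes the bounds. The guarantees concern sweep sets of volume $O(\Delta K)$ and are useful when this is below $m$. The lower bounds are capped at a constant and concern all sweep sets of volume at most $m$. Exact conditions appear in Theorems IV.3, IV.5 and V.3.

**Table I.** Conductance of the best sweep set.

| Ranking | Guarantee | Lower bound |
|---|---|---|
| BDD | $O(\sqrt\phi\,(K\log(\Delta K))^{1/4})$ | $\Omega(\sqrt\phi\,K^{1/4})$ |
| BDD of order $r$ | $O(\sqrt{r\phi\log(\Delta K)}\,K^{1/(4r)})$ | $\Omega_r(\sqrt\phi\,K^{1/(4r)})$ |
| BDD with $S=I$, $\lambda=16\phi$ | $O(\sqrt{\phi\log(\Delta K)}\,\Gamma(C)^{1/4})$ | $\Omega(\sqrt\phi\,\Gamma(C)^{1/4})$ |

The second diffusion in the BDD starts with mass $d_u(Sp)_u$ at each node $u$. High-degree nodes outside $C$ can therefore supply most of the mass, whereas the usual PPR analysis needs a constant fraction of it inside $C$.

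Our upper bound instead uses the inequality $\|Sp\|_2^2\le p^\top Sp=\rho_s$, by which the BDD controls its own input. The square in this inequality combines with the square in Cheeger's inequality to give the fourth root. Our lower bound makes both losses occur in one graph.

## IV. Conductance Guarantees

### A. Drops along a Sweep

The first lemma says that a diffused vector decreases slowly along a sweep unless some sweep set has small conductance. It builds on the sharp-drop argument of Andersen and Chung [3]. All proofs are in the Appendix.

**Lemma IV.1.** Let $\alpha\ge1/2$, and let $h,b\ge0$ satisfy $h\le\lambda b+\alpha Ph$. Number the nodes so that $h_1\ge\dots\ge h_n$, and put $T_i=\{1,\dots,i\}$. Suppose $T_1,\dots,T_j$ have conductance at least $\Phi>0$, and let $\Lambda=1+\ln\mathsf{vol}(T_j)$.

(a) We have
$$h_1-h_{j+1}\le\frac{12\lambda}{\Phi^2}\min\{\Lambda\|b\|_\infty,\ \sqrt\Lambda\,\|b\|_2\}.$$

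(b) For $X>0$, put $\omega(T)=\min\{1,X/\mathsf{vol}(T)\}$. Every nonempty set $Q$ satisfies
$$\omega(Q)h[Q]\le Xh_{j+1}+\frac{18\lambda\Lambda}{\Phi^2}\max_{i\le j}\omega(T_i)b[T_i].$$

For $r\ge2$, the input to the last diffusion is controlled by an interpolation inequality of Landau–Kolmogorov type (cf. [15]).

**Lemma IV.2.** For $g\ge0$ and $r\ge2$,
$$\|\Pi^{r-1}g\|_\infty\le4\,\|\Pi^rg\|_\infty^{1-1/r}\,\|g\|_\infty^{1/r}.$$

### B. Attributed Graphs

**Theorem IV.3.** Let $S$ be as in Section II-B. Let $C$ have effective size $K$ and conductance at most $\phi$, where $0<\phi\le1/(32r)$. Set $\lambda=16r\phi$ and take $0\le\epsilon\le\phi/(2r\Delta K)$.

For seeds making up at least $3/4$ of $\mathsf{vol}(C)$, the output of $\mathrm{LACA}_r$ has a sweep set within its support, of volume at most $64\Delta K$ and conductance
$$O\big(\sqrt\phi\,(K\log(\Delta K))^{1/4}\big)\quad\text{if }r=1,$$
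$$O\big(\sqrt{r\phi\log(\Delta K)}\;K^{1/(4r)}\big)\quad\text{if }r\ge2.$$
The implied constants are absolute.

**Complexity.** By Theorem IV.2 and Lemma IV.3 of [1], $\mathrm{LACA}_r$ takes $O((r+k)/(\lambda\epsilon))$ time. At the largest permitted threshold this is $O((r+k)\Delta K/\phi^2)$, plus sorting for the sweep.

**Remark.** If $r=\lceil\log K\rceil$ satisfies $\phi\le1/(32r)$, the conductance is $O(\sqrt{\phi\log K\log(\Delta K)})$.

### C. Graphs without Attributes

When $S=I$ and $r=1$, the input to the second diffusion is the occupation measure of a walk. Kac's moment formula [14] then gives another way to control it.

**Lemma IV.4.** If $S=I$ and $r=1$, then $p[T]^2\le2\Delta\,\rho[T]$ for every set $T$.

**Theorem IV.5.** Let $S=I$ and $r=1$. Let $C$ have conductance at most $\phi$, where $0<\phi\le1/32$, and set $\lambda=16\phi$. For seeds making up at least half of $\mathsf{vol}(C)$, the exact BDD has a sweep set of volume at most $128\Delta|C|$ and conductance
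$$O\big(\sqrt{\phi\log(\Delta|C|)}\;\Gamma(C)^{1/4}\big).$$

On regular graphs this matches the conductance guarantee for PPR.

## V. The Lower Bound

### A. Construction

**Basic Idea.** Take $r=1$ and $\lambda\approx\phi$. The BDD inside a well-mixed cluster is then about $1/|C|$. Next to the cluster, place a large star whose center drains through many paths of length $L$.

A walk that reaches the center stays nearby for about $L^2$ steps. Each of the two walks defining the center's score therefore ends there with probability about $\phi L^2$, which gives a score of about $\phi^2L^4$. The center outranks the cluster once $L$ exceeds a constant times $\phi^{-1/2}|C|^{-1/4}$. Cutting off the star costs conductance about $1/L$.

**Details.** Fix $r$. We will choose a small constant $c\in(0,1)$ and then a large constant $A$, both depending only on $r$. Let $\phi$ and two powers of two $\kappa,\Gamma$ satisfy
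$$0<\phi\le1/A,\qquad A\le\Gamma\le\kappa,\qquad \phi\kappa\ge A\,\Gamma^{(r-1)/(2r)}. \tag{3}$$
Let $L\ge2$ be the least power of two with $\psi:=L^{-2}\le c\phi\Gamma^{1/(2r)}$. Then
$$\psi\ge\tfrac14\min\{1,c\phi\Gamma^{1/(2r)}\}. \tag{4}$$
Put
$$H=\kappa/\Gamma,\quad D=\kappa\Gamma,\quad q=\lfloor\phi\kappa\rfloor,\quad q'=\lfloor\psi\kappa/\sqrt\Gamma\rfloor,\quad\beta=8/\sqrt\Gamma.$$
For large $A$, these choices give
$$\phi\le\tfrac1{128},\quad\beta\le\tfrac1{20},\quad\psi\ge32\phi,\quad L\le\kappa,\quad1\le q'\le q. \tag{5}$$

The graph has five parts.

1. The *cluster* $C$ is a clique on $\kappa$ nodes.
2. Each of $q$ *gates* is adjacent to all of $C$ and has $\kappa$ further *onward* edges.
3. A set $\mathcal H$ of $H$ *hubs* is completely joined to $D$ *satellites*. The onward edges of $q'$ gates are assigned to satellites cyclically, one gate after another. A satellite $u$ receives $\gamma_u\le H$ of them.
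4. From each hub start $D/L$ paths of length $L$. All paths are disjoint except at their hubs.
5. The *sink* $W$ is a large $6$-regular expander of large girth. Every path, and every remaining onward edge, ends at its own node of $W$, called a *port*.

For the sink we use the theorem of Lubotzky, Phillips and Sarnak [13]: there are connected $6$-regular graphs whose order and girth tend to infinity and whose second adjacency eigenvalue is at most $2\sqrt5$. We choose the ports so that their pairwise distances in $W$ also tend to infinity.

We have $HD=\kappa^2$, $\kappa^2\le\mathsf{vol}(C)\le2\kappa^2$ and $\Delta=D(1+1/L)\le2\kappa^2$. The conductance of $C$ is $\phi_C=q/(\kappa-1+q)\in[\phi/4,\phi]$, and $\Gamma(C)\in[\Gamma/2,2\Gamma]$.

We allow two choices of $S$. The first is $S=I$. The second uses cosine similarity with three one-hot attributes, marking $C$, $\mathcal H$ and all other nodes, so that $S$ averages within each class. Both choices have $K=\kappa$.

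### B. Analysis

Fix any $\lambda_0>0$, and consider the range
$$\lambda_0\le\lambda\le\min\{1/2,\ \phi\,\Gamma^{(r+1)/(2r)}/A\}. \tag{6}$$
For a seed $s\in C$, define
$$U=\frac{p(C)^2}{\kappa}+\sum_{u\notin C}p_u^2,\qquad R=\Big(\min_{u\in\mathcal H}\Pi^r(u,\mathcal H)\Big)\Big(\min_{u\in\mathcal H}p_u\Big).$$
We will see that $\rho\le U$ on $C\setminus\{s\}$ and $\rho\ge R$ on the hubs.

**Lemma V.1.** For a sufficiently large sink, every seed $s\in C$ satisfies the following.

(a) $R\ge16U$ for all $\lambda$ in (6).

(b) For $\lambda_0\le\lambda\le1/5$, the $\kappa$ largest values of $\Pi(s,u)/d_u$ occur exactly on $C$.

**Lemma V.2.** For a sufficiently large sink, every set $T$ with $\mathsf{vol}(T)\le m$ satisfies $\mathsf{vol}(T\setminus C)=O(L)\,|\partial T|$.

**Theorem V.3.** For every $r\ge1$ there is a constant $A$ with the following property. For all parameters satisfying (3) and every $\lambda_0>0$, there are arbitrarily large graphs with a set $C$ such that $|C|=K=\kappa$, $\Gamma(C)=\Theta(\Gamma)$, and $C$ has conductance in $[\phi/4,\phi]$.

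Take either choice of $S$ above, any seed $s\in C$, any $\lambda$ in (6), and any $0\le\epsilon\le\lambda^{4r+1}/(16r^2\kappa^4)$. Then the output of $\mathrm{LACA}_r$ satisfies:

1. Every sweep set of volume at most $m$ has conductance $\Omega_r(\min\{1,\sqrt\phi\,\Gamma^{1/(4r)}\})$.
2. The first $\kappa$ nodes of the ranking include no node of $C\setminus\{s\}$.

**Tightness.** Take $\Gamma=\kappa$. The last condition in (3) becomes $\phi\kappa^{(r+1)/(2r)}\ge A$, which for $r=1$ is $\kappa\ge A/\phi$. Range (6) then contains every $\alpha\in[1/2,1-\lambda_0]$. Hence Theorem IV.3 is tight within $O(\log^{1/4}K)$ for $r=1$, and within $O_r(\log^{1/2}K)$ for $r\ge2$, however $\alpha$ is tuned in this interval.

For $r=1$ and $\Gamma\ge16A$, range (6) contains $\lambda=16\phi$ when $\lambda_0$ is small. Hence Theorem IV.5 is tight within $O(\log^{1/2}|C|)$ at its choice of $\alpha$.

**Comparison with Simpler Rankings.** With the three attributes, cosine similarity to the seed is $1$ on $C$ and $0$ elsewhere. By Lemma V.1(b), PPR also recovers $C$ for $0.8\le\alpha\le1-\lambda_0$. So attributes and topology each identify the cluster, while their combination in the BDD has precision at most $1/|C|$.

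## VI. Related Work

### A. Local Graph Clustering

Conductance guarantees for local diffusions go back to Spielman and Teng [4] and to Andersen, Chung and Lang [2], whose selection of good seeds we follow. The analysis through drops along a sweep is due to Andersen and Chung [3], and related arguments appear in Kwok, Lau and Lee [5]. The closest lower bound we know is that of Zhu, Lattanzi and Mirrokni [6], who use long paths to defeat every sweep set of a PPR vector. These works concern diffusions started directly from the seed, where the polynomial size factor found here does not arise.

Recent work has made local PPR computation faster [7], [8]. Our lower bound applies to the exact BDD, so faster estimation does not remove it.

### B. Attributes and Random-Walk Similarities

Attributes have also been used to reweight edges before a flow diffusion [9], and to define edge costs for an $\ell_1$ diffusion [10]. Both approaches produce different vectors from the BDD.

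As noted in [1], the attribute-free BDD is a variant of CoSimRank [11]. Degrees are known to overwhelm cluster structure in another random-walk measure, the commute distance on large geometric graphs [12]. Theorems IV.5 and V.3 quantify a degree effect for the BDD.

## VII. Conclusion

In the parameter ranges above, the worst-case conductance of BDD clusters is $\min\{1,\sqrt\phi\,K^{1/4}\}$ up to logarithms. Repeating each diffusion $r$ times changes the exponent to $1/(4r)$. These worst-case results are compatible with the good performance reported in [1].

Our lower bound does not cover LACA with a coarse threshold, which can discard hubs. For degree ratios below about $1/\phi$, it covers only the restart factors in (6). The worst case in these two regimes, and the exact logarithmic factors, remain open.

## Appendix: Theoretical Proofs

### 1) Proof of Lemma IV.1

The hypothesis gives $\alpha(h-Ph)\le\lambda(b-h)\le\lambda b$. Summing over a set $T$ with degree weights gives
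$$\sum_{uv\in\partial T,\ u\in T}(h_u-h_v)\le2\lambda\,b[T]. \tag{7}$$

Put $i_0=1$ and $x_a=\mathsf{vol}(T_{i_a})$. While $i_a\le j$, let $i_{a+1}$ be the least index whose prefix has volume at least $(1+\Phi/2)x_a$. It exists because at least $\Phi x_a$ edges leave $T_{i_a}$. Let $N$ be the first index with $i_N>j$. Since $\Phi\le1$ and $\ln(1+\Phi/2)\ge\Phi/3$, we have $N\le3\Lambda/\Phi$.

The nodes strictly between $i_a$ and $i_{a+1}$ have volume below $\Phi x_a/2$. So at least $\Phi x_a/2$ edges leaving $T_{i_a}$ end at index $i_{a+1}$ or later. All terms of (7) are nonnegative for a sweep set, and therefore
$$\delta_a:=h_{i_a}-h_{i_{a+1}}\le\frac{4\lambda}{\Phi}\cdot\frac{b[T_{i_a}]}{x_a}. \tag{8}$$

*(a)* Summing (8) over $a<N$ gives $h_1-h_{j+1}\le(4\lambda/\Phi)\langle b,z\rangle$, where
$$z_u=d_u\sum_{a<N:\ u\in T_{i_a}}\frac1{x_a}.$$
We have $\|z\|_1=N\le3\Lambda/\Phi$. The $x_a$ grow geometrically, and $d_u\le x_a$ whenever $u\in T_{i_a}$. Thus $\|z\|_\infty\le1+2/\Phi\le3/\Phi$, and so $\|z\|_2\le3\sqrt\Lambda/\Phi$. Hölder's inequality gives both bounds.

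*(b)* Pointwise,
$$h\le h_{j+1}+\sum_{a<N}\delta_a\mathbf 1_{T_{i_{a+1}-1}}.$$
Sum this over $u\in Q$ with weights $\omega(Q)d_u$. The total weight is at most $X$. The weight on $T_{i_{a+1}-1}$ is at most $\min\{X,\frac32x_a\}\le\frac32x_a\omega(T_{i_a})$. Now apply (8) and the bound on $N$. ∎

### 2) Proof of Lemma IV.2

Assume $g\ne0$, and put $M=\|\Pi^rg\|_\infty$ and $M_0=\|g\|_\infty$. By (1),
$$\frac{w^{(r-1)}_\ell}{w^{(r)}_\ell}=\frac{r-1}{\lambda(\ell+r-1)}.$$
Fix $\theta>0$. The terms of $\Pi^{r-1}g$ with $\ell+r-1\ge\theta(r-1)/\lambda$ contribute at most $M/\theta$ to each entry.

The weight $w^{(r-1)}_\ell$ is the probability that, in independent trials with success probability $\lambda$, success number $r-1$ occurs at trial $\ell+r-1$. By a union bound, the remaining weights sum to at most
$$\binom{\lfloor\theta(r-1)/\lambda\rfloor}{r-1}\lambda^{r-1}\le(e\theta)^{r-1}.$$
Thus $\|\Pi^{r-1}g\|_\infty\le M/\theta+(e\theta)^{r-1}M_0$. Choose $e\theta=(M/M_0)^{1/r}$ and use $e+1<4$. ∎

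### 3) Proof of Theorem IV.3

**Approximation.** View the input $x$, reserve $y$ and residual $z$ of AdaptiveDiffuse as row vectors. Each operation removes a part $z'$ of the residual, adds $\lambda z'$ to $y$, and adds $\alpha z'P$ to $z$. This preserves $y=(x-z)\Pi$ and $y,z\ge0$. At termination, each $z_u$ is below $d_u$ times the threshold.

Apply these facts to every pass and use reversibility. With $b=\Pi^{r-1}g$, we obtain
$$0\le p_u-p'_u\le r\epsilon d_u,\qquad \Pi^rg-r\eta\le h\le\Pi^rg,\qquad0\le h\le\lambda b+\alpha Ph. \tag{9}$$
For the last inequality, the final pass gives $h=\Pi b'$ for some $b'\le b$, so $h=\lambda b'+\alpha Ph$.

By Lemma IV.3 of [1], a pass with input mass at most $1$ and threshold $\epsilon>0$ has output support of volume at most $2/(\lambda\epsilon)$. Cauchy–Schwarz then gives
$$\eta=\epsilon\sum_ud_ug_u\le\sqrt{2\epsilon\Delta/\lambda}\;\|g\|_2. \tag{10}$$
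Both (9) and (10) also hold for $\epsilon=0$.

**Good seeds.** Let $\nu_u=d_u/\mathsf{vol}(C)$ on $C$ and $\nu_u=0$ elsewhere. Since $(\nu P^\ell)_u\le d_u/\mathsf{vol}(C)$ for all $u$, each step of a walk from $\nu$ leaves $C$ with probability at most $\phi$. By (1),
$$(\nu\Pi^r)(\mathcal V\setminus C)\le r\phi/\lambda=1/16. \tag{11}$$
By Markov's inequality, the seeds with $p(C)\ge3/4$ have $\nu$-measure at least $3/4$. Fix such a seed. As $\mathsf{vol}(C)\le\Delta K$, (9) gives $p'(C)\ge1/2$.

**The largest score.** Put $E=p'^\top Sp'=\langle p',g\rangle$ and $M=\|\Pi^rg\|_\infty$. Since $S$ is entrywise nonnegative, $E\ge p'(C)^2/K\ge1/(4K)$. Moreover, by (2),
$$M\ge(\Pi^rg)_s=\langle p,g\rangle\ge E\ge\|g\|_2^2.$$
The assumption on $\epsilon$ and (10) give $r\eta\le\sqrt{E/(16K)}\le E/2$. Hence $\max h\ge M/2$.

**The sweep.** Let $T_j=\{u:h_u>M/4\}$. By Jensen's inequality and reversibility,
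$$\sum_ud_uh_u^2\le\sum_ud_ug_u^2\le\Delta M.$$
Therefore $\mathsf{vol}(T_j)\le16\Delta/M\le64\Delta K$. Let $\Phi$ be the least conductance among $T_1,\dots,T_j$. If $\Phi=0$ we are done. Otherwise Lemma IV.1(a) applies, with $h_1-h_{j+1}\ge M/4$ and $\Lambda=O(\log(\Delta K))$.

For $r=1$ we have $\|b\|_2\le\sqrt M$, so
$$\Phi^2\le48\lambda\sqrt{\Lambda/M}\le96\lambda\sqrt{\Lambda K}.$$
For $r\ge2$, Lemma IV.2 and $\|g\|_\infty\le\sqrt M$ give $\|b\|_\infty\le4M^{1-1/(2r)}$. Hence
$$\Phi^2\le192\lambda\Lambda(4K)^{1/(2r)}.$$
Substituting $\lambda=16r\phi$ completes the proof. ∎

### 4) Proof of Lemma IV.4

Reversibility gives
$$\rho[T]=\sum_up_ud_u\Pi(u,T). \tag{12}$$
Let $(X_\ell)$ be a random walk from $s$, and let $\tau$ be independent of it with $\Pr(\tau\ge\ell)=\alpha^\ell$. Put $a_u=d_u\mathbf 1_T(u)$ and $Y=\lambda\sum_{\ell=0}^\tau a_{X_\ell}$. Then $\mathbb EY=p[T]$. By the Markov property and (12),
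$$\mathbb EY^2\le2\lambda^2\sum_{\ell\le\ell'}\alpha^{\ell'}\,\mathbb E[a_{X_\ell}a_{X_{\ell'}}]=2\sum_up_ua_u(\Pi a)_u\le2\Delta\,\rho[T].$$
The claim follows from $(\mathbb EY)^2\le\mathbb EY^2$. ∎

### 5) Proof of Theorem IV.5

Put $X=\mathsf{vol}(C)$ and $\bar d=X/|C|$, and let
$$C'=\{u\in C:\ d_u\ge\bar d/16,\ \Pi(u,C)\ge1/2\}.$$
With $\nu$ as above, the degree condition excludes $\nu$-measure at most $1/16$. By (11), the second condition excludes at most $1/8$. Since $\nu\Pi\le\nu$ on $C$, another use of (11) gives $(\nu\Pi)(\mathcal V\setminus C')\le1/4$.

Thus seeds of $\nu$-measure at least $1/2$ have $p(C')\ge1/2$. For these seeds, (12) gives $\rho[C]\ge\bar d/64$.

Let $T_j=\{u:\rho_u>\bar d/(128X)\}$, which is therefore nonempty. By (12), $\rho[\mathcal V]\le\Delta$, so $\mathsf{vol}(T_j)\le128\Delta|C|$. Let $\Phi$ be the least conductance among $T_1,\dots,T_j$, and assume $\Phi>0$.

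Put $J=\max_Q\omega(Q)\rho[Q]\ge\bar d/64$. Lemma IV.4 and $\omega\le1$ give $\omega(T)p[T]\le\sqrt{2\Delta J}$ for every nonempty $T$. Apply Lemma IV.1(b) with $h=\rho$, $b=p$ and a maximizing $Q$:
$$J\le\frac J2+\frac{18\lambda\Lambda}{\Phi^2}\sqrt{2\Delta J}.$$
Hence $\Phi^2\le36\lambda\Lambda\sqrt{128\,\Gamma(C)}$, as required. ∎

### 6) Proof of Lemma V.1

In Steps 1–4, we replace the sink by disjoint infinite $6$-regular trees, one rooted at each port. In this graph, automorphisms fixing $C$ permute the hubs transitively. Step 5 returns to finite graphs.

**Step 1: A barrier function.** Define $F$ as follows.

| Node | Value of $F$ |
|---|---|
| Cluster node | $1$ |
| Gate | $3/4$ |
| Hub | $\beta$ |
| Satellite $u$ | $(1+2\phi)\big(\beta+\frac34\frac{\gamma_u}{\gamma_u+H}\big)$ |
| Position $i$ on a path, $1\le i\le L$ | $\beta\big(1-\frac i{4L}-\frac{i^2}{4L^2}\big)$ |
| Port adjacent to a gate | $1/4$ |
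| Non-root tree node | one third of its parent's value |

By (5), $F\le0.45$ on satellites, and $F\le3/4$ everywhere outside $C$. We claim that
$$PF\le(1-\phi)F\quad\text{outside }C. \tag{13}$$
Each type of node can be checked using (5).

- At a gate, $PF\le(1+0.45)/2\le\frac34(1-\phi)$.
- At a satellite, $PF\le F/(1+2\phi)\le(1-\phi)F$.
- At an interior path node, $PF=F-\beta\psi/4$ and $F\le\beta$.
- At a port, the neighbor outside the tree has value at most $3F$, so $PF\le\frac57F$. At other tree nodes, $PF=\frac79F$.
- At a hub, use $\sum_u\gamma_u=q'\kappa$ and $q'/\kappa\le\beta\psi/8$. The mean of $F$ over satellites is at most $(1+2\phi)(\beta+\frac34q'/\kappa)\le\beta(1+2\phi+\psi/8)$. The sum of $F-\beta$ over the hub's neighbors is therefore at most
$$D\beta(2\phi+\psi/8-\psi/4)\le-2\phi D\beta.$$
The hub has degree at most $2D$, which gives (13).

**Step 2: An upper bound on $U$.** Put $y_\ell=P^\ell(s,C)$ and $\theta_\ell(u)=P^\ell(s,u)/d_u$. Then $\theta_{\ell+1}=P\theta_\ell$ and $y_{\ell+1}\ge(1-\phi)y_\ell$.

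The mean of $\theta_\ell$ over $C$ is $y_\ell/\mathsf{vol}(C)$. Each outside node is adjacent to all of $C$ or to none of it. So (13) gives, by induction on $\ell$,
$$\theta_\ell(u)\le\frac{y_\ell\,F(u)}{\mathsf{vol}(C)}\qquad(u\notin C). \tag{14}$$
Applying (14) at the gates yields
$$y_{\ell+1}\le(1-\phi_C)y_\ell+\tfrac34\phi_Cy_\ell\le(1-\phi/16)y_\ell.$$
Put $\xi=\lambda/(\lambda+\phi)$. By (1) and $\alpha\ge1/2$,
$$p(C)\le\Big(\frac{\lambda}{\lambda+\alpha\phi/16}\Big)^r\le(32\xi)^r.$$

Next, $\sum_{u\notin C}(d_uF(u))^2=O(\kappa^3)$, by the following count.

- Gates contribute at most $4\kappa^3$.
- Satellites contribute at most $4DH^2\le4\kappa^3$.
- Hubs contribute at most $H(2D\beta)^2=256\kappa^3$.
- There are at most $\kappa^2$ interior path nodes and $2\kappa^2$ trees. Each contributes $O(1)$, since $\sum_i(5/9)^i$ converges.

Averaging (14) with the weights (1) gives $p_u\le p(C)d_uF(u)/\kappa^2$ outside $C$. Therefore
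$$U=O(p(C)^2/\kappa)=O_r(\xi^{2r}/\kappa). \tag{15}$$

**Step 3: A lower bound on $R$.** For a walk from a hub, let $\tau$ be the first return time to $\mathcal H$. Let $\tau'$ be the first positive time at a hub, gate or port.

The walk moves to a satellite and then to a gate with probability at most $q'\kappa/(DH)\le\psi$. It enters a path with probability at most $1/L$. Given that it does, gambler's ruin shows that it reaches the port first with probability $1/L$, and that $\tau'$ has mean $L$. Hence $\Pr(\tau\ne\tau')\le2\psi$ and $\mathbb E\tau'\le3$.

With $\alpha^\infty=0$, it follows that $1-\mathbb E\alpha^\tau\le2\psi+3\lambda$. Put $\zeta=\lambda/(\lambda+\psi)$. By renewal and the symmetry of the hubs,
$$\Pi(u,\mathcal H)=\frac{\lambda}{1-\mathbb E\alpha^\tau}\ge\frac\zeta3\qquad(u\in\mathcal H). \tag{16}$$

Now start at $t\in C$ and continue each step with probability $\alpha$. The walk can stay in $C$ for some time and then move through a gate and a satellite to a hub. So it reaches $\mathcal H$ with probability at least
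$$\sum_{\ell\ge0}\big(\alpha(1-\phi)\big)^\ell\,\alpha^3\cdot\frac{q'}{2\kappa}\cdot\frac12\cdot\frac12\ \ge\ \frac{\psi}{128\sqrt\Gamma(\lambda+\phi)}.$$
Multiplying by $\zeta/3$ gives a lower bound on $\Pi(t,\mathcal H)$. Also $\Pi(t,C)\ge\xi$, so $\Pi^{r-1}(s,C)\ge\xi^{r-1}$. Consequently,
$$p(\mathcal H)\ge\frac{\xi^r\psi}{384\sqrt\Gamma(\lambda+\psi)}.$$
Each hub carries a $1/H$ share of this mass, and (16) gives $\Pi^r(u,\mathcal H)\ge(\zeta/3)^r$ for $u\in\mathcal H$. Together with (15), this yields
$$\frac RU\ge c'\sqrt\Gamma\Big(\frac{\lambda+\phi}{\lambda+\psi}\Big)^r\frac{\psi}{\lambda+\psi}, \tag{17}$$
where $c'>0$ depends on $r$ but not on $c$ or $A$.

If $\lambda\le\psi$, the right side is at least $\frac12c'\sqrt\Gamma(\phi/\psi)^r\ge\frac12c'c^{-r}$. Choose $c$ to make this at least $17$.

If $\lambda>\psi$, then by (4) and (6) it is at least
$$c'2^{-r-1}\sqrt\Gamma\,\psi/\lambda\ \ge\ c'2^{-r-3}\min\{2\sqrt\Gamma,\ cA\}.$$
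Choose $A$ to make this at least $17$ as well.

**Step 4: PPR.** Let $\theta(u)=\Pi(s,u)/d_u$, and let $\bar\theta$ be its mean over $C$. By (14), $\theta\le\frac34\bar\theta$ outside $C$. For $t\in C$,
$$\theta(t)\ge\alpha(P\theta)(t)\ge\alpha\,\frac{\kappa\bar\theta-\theta(t)}{\kappa-1+q}.$$
Thus $\theta(t)\ge\alpha\bar\theta/(1+\phi)\ge0.79\,\bar\theta$ when $\alpha\ge0.8$.

**Step 5: Finite sinks.** Fix a number of steps. If the girth and the distances between ports are large enough, walks of that length from $C\cup\mathcal H$ have the same law in the finite and infinite graphs.

The tails of the weights (1) vanish uniformly over $\lambda\ge\lambda_0$. So, under this local identification, the relevant rows of $\Pi$ and $\Pi^r$ converge in $\ell_1$, uniformly in $\lambda$. Hence $R$, $U$ and $\theta$ converge uniformly.

Finally, $U\ge\lambda_0^{2r}/\kappa$ and $\bar\theta\ge\lambda_0/\mathsf{vol}(C)$. The gaps in Steps 3 and 4 therefore imply (a) and (b) for every sufficiently large sink. ∎

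### 7) Proof of Lemma V.2

For a large sink, $|T\cap W|\le m/6\le\frac23|W|$. The spectral gap of $W$ then gives $|T\cap W|=O(|\partial T|)$.

Route $d_u$ units of flow from every $u\notin C\cup W$ to the ports, as follows.

- A gate sends $2$ units along each onward edge.
- A satellite then holds at most $4H$ units, and sends at most $4$ to each hub.
- A hub then holds at most $6D$ units, and sends at most $6L$ along each of its paths.
- The interior nodes of a path add at most $2L$ units.

No edge carries more than $8L$ units, and no port receives more than $8L$. Flow starting in $T$ either crosses $\partial T$ or ends at a port in $T$. Hence
$$\mathsf{vol}(T\setminus(C\cup W))\le8L\big(|\partial T|+|T\cap W|\big).$$
Adding $\mathsf{vol}(T\cap W)\le7|T\cap W|$ proves the lemma. ∎

### 8) Proof of Theorem V.3

Take a sink large enough for Lemmas V.1 and V.2.

**Scores in the cluster.** Let $t\in C\setminus\{s\}$ and $\tilde p=\Pi^r(t,\cdot)$, so that $\rho_t=\tilde p^\top Sp$. Every permutation of $C$ is an automorphism. So $p$ and $\tilde p$ agree outside $C$, and on $C$ they have the forms $a\mathbf 1+a'\mathbf 1_{\{s\}}$ and $a\mathbf 1+a'\mathbf 1_{\{t\}}$.

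For both choices, $S$ is block diagonal with respect to $C$ and its complement. If $S=I$, the block on $C$ contributes $\kappa a^2+2aa'\le p(C)^2/\kappa$. With the three attributes, it contributes exactly $p(C)^2/\kappa$. By (2), the other block contributes at most $\sum_{u\notin C}p_u^2$. Since $g\le Sp$, (9) gives
$$h_t\le\rho_t\le U.$$

**Scores of hubs and satellites.** We have $U\ge\lambda^{2r}/\kappa$, $\Delta\le2\kappa^2$ and $\|g\|_2\le1$. The assumption on $\epsilon$ and (10) then give $r\epsilon\Delta\le U$ and $r\eta\le U/2$.

By Lemma V.1, $\min_{\mathcal H}p\ge R\ge16U$. So (9) gives $p'\ge\frac12\min_{\mathcal H}p$ on the hubs. For either choice of $S$, the same bound holds for $g$. Thus $\Pi^rg\ge R/2\ge8U$ on the hubs.

At least half the neighbors of a satellite are hubs, and $\Pi^rg\ge\alpha P\Pi^rg$. Thus $\Pi^rg\ge2U$ on the satellites. By (9), $h\ge\frac32U$ on all hubs and satellites, so they strictly outrank every node of $C\setminus\{s\}$. There are $D\ge\kappa$ satellites, which proves the second assertion.

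**Sweep sets.** Let $T$ be a sweep set with $\mathsf{vol}(T)\le m$. There are three cases.

- If $T$ meets $C\setminus\{s\}$, it contains every hub. Then $\mathsf{vol}(T\setminus C)\ge HD\ge\mathsf{vol}(C)/2$.
- If $T\cap C=\{s\}$, then $\mathsf{vol}(T\cap C)\le2\kappa$ and $|\partial T|\ge\kappa-1$.
- Otherwise $T\cap C$ is empty.

In each case Lemma V.2 gives $\mathsf{vol}(T)=O(L)|\partial T|$. The conductance of $T$ is therefore $\Omega(1/L)=\Omega(\sqrt\psi)$, and (4) gives the first assertion. ∎
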